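# James–Stein Shrinkage Toward Any Nonexpansive Estimate, with an Application to Naïve Bayes Regularized Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shrinking toward a data-driven estimate helps when that estimate is good, but can be worse than maximum likelihood when it is not. We show that this trade-off can be removed at a constant cost. Let $X$ be a $p$-dimensional normal vector with unknown mean and known covariance, whose eigenvalues lie in $(0,1]$, and let the loss be squared error. For every nonexpansive (1-Lipschitz) estimator $g$, we construct an estimator whose risk never exceeds that of $X$, and never exceeds that of $g$ by more than 40, in any dimension. For proximal maps, such as lasso fits, the constant is 20. A positive constant is necessary, and for any Lipschitz constant above one the cost can be almost $p$. With $M$ nonexpansive targets the cost is $O(1+\sqrt{p\log M})$. We apply the result to naïve Bayes regularized logistic regression with a fixed number (at least three) of informative binary predictors. Under local departures from conditional independence, a modified estimator is asymptotically never worse than logistic regression, and its normalized risk is at most that of the original method plus 20.

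*Keywords:* Data-driven Shrinkage, Minimax Estimation, Oracle Inequality, Logistic Regression, Naïve Bayes

## 1. Introduction

Logistic regression (LR) and naïve Bayes (NB) fit the same family of linear classifiers. NB estimates the coefficients more precisely when the predictors are conditionally independent, and is generally biased otherwise (Ng and Jordan, 2002; see Efron, 1975, for the normal analogue). Tan, Sherwood and Shenoy combine the two in naïve Bayes regularized logistic regression (NBRLR), an $L_1$ penalty centered at the NB estimate. Their broader thesis is that a low-variance, data-driven estimate can be a better shrinkage target than zero. Their consistency theorem holds for every center, so it does not say what a good center gains or whether a bad one can be made harmless.

For a fixed target, James and Stein (1961) answer both questions in the normal model. Their estimator has smaller risk than maximum likelihood everywhere, and its risk exceeds that of the target by at most 2. We ask whether the same is possible when the target is a nonlinear function of the same data.

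Let $X\sim N(\theta,\Sigma)$ with $0\prec\Sigma\preceq I$, and let $R$ denote squared error risk. Our main result, Theorem 1, constructs for every nonexpansive $g$ an estimator $\delta$ with

$$R(\theta,\delta)\le\min\{R(\theta,X),\;R(\theta,g)+40\}\qquad\text{for all }\theta .$$

Least squares fits with any fixed convex penalty are nonexpansive. Thus, with known noise level, every risk bound for the fitted values of the lasso, SLOPE, trend filtering or nuclear norm penalization is inherited, up to a constant, by an exactly minimax estimator.

Earlier work falls into two groups. The first obtains dominance for particular targets. George (1986) treats finitely many affine subspaces. Green and Strawderman (1991), Kim and White (2001) and Hansen (2016) treat targets that are jointly normal with the data, exactly or asymptotically. Zhou and Hwang (2005) and Maruyama (2014) design special thresholding rules that are minimax. Closest to us, Bock (1982) and Kuriki and Takemura (2000) shrink toward the projection onto a polyhedron or onto a convex set with piecewise smooth boundary. The residual of a projection is normal to the set along straight lines, on which the degrees of freedom vary smoothly. General penalized estimators lack this structure.

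The second group proves oracle inequalities. Leung and Barron (2006) and Dalalyan and Salmon (2012) aggregate projections and affine estimators. Bellec and Zhang (2021) select among Lipschitz estimators using Stein's unbiased risk estimate. When $X$ is one of the candidates, these inequalities carry a remainder against $X$ itself, so they do not give dominance. To our knowledge, dominance together with a dimension-free remainder was not known for general convex penalties.

Our estimator has two parts. The first is built from divergence-free matrix fields (Reilly, 1973; Ball, 1977), so that no second derivative of $g$ enters its risk. A related cancellation underlies the variance formula of Bellec and Zhang (2021). The second part is an integral along rays, in the manner of classical proofs of Hardy's inequality. It pays for the loss that the first part incurs where $g$ shrinks in only a few directions.

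Section 2 defines the estimator and proves the main theorem, and Section 3 explains its computation. Section 4 treats low-variance targets, several targets and lower bounds. Section 5 returns to NBRLR, and Section 6 concludes.

## 2. Shrinkage Toward a Data-Driven Target

### 2.1. The Normal Model

We observe $X\sim N(\theta,\Sigma)$ in $\mathbb R^p$, where $\Sigma$ is known and positive definite. After rescaling, $\Sigma\preceq I$. Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $R(\theta,\delta)=E_\theta|\delta(X)-\theta|^2$ and $s=\operatorname{tr}\Sigma$. The estimator $X$ is minimax with constant risk $s$. Hence $\delta$ is minimax exactly when it is never worse than $X$.

For a vector field $k$, define

$$\mathcal Dk=\operatorname{div}(\Sigma k),\qquad \Gamma k=2\,\mathcal Dk-|k|^2,$$

where the divergence is taken in the sense of distributions. If $k$ has at most linear growth and $\mathcal Dk$ is a bounded function, integration by parts gives the identity of Stein (1981):

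$$R\big(\theta,X-k(X)\big)=s-E_\theta\,\Gamma k(X).\tag{1}$$

### 2.2. Fixed Targets versus Data-Driven Targets

A map $h$ is *firmly nonexpansive* if $|h(x)-h(x')|^2\le\langle h(x)-h(x'),x-x'\rangle$ for all $x,x'$. We use three standard facts (Bauschke and Combettes, 2017).

- The proximal map $x\mapsto\arg\min_v\{\frac12|v-x|^2+f(v)\}$ of a proper closed convex $f$ is firmly nonexpansive.
- If $g$ is firmly nonexpansive, so is $x-g(x)$.
- If $g$ is nonexpansive, then $(x-g(x))/2$ is firmly nonexpansive.

**Condition 1.** *The target $g:\mathbb R^p\to\mathbb R^p$ is nonexpansive. Put $\kappa=1$ if $g$ is firmly nonexpansive and $\kappa=1/2$ otherwise, and let $h(x)=\kappa(x-g(x))$.*

Let $J=(\partial_jh_i)$ be the Jacobian of $h$, set to zero on the null set where it does not exist. Let $d=\operatorname{tr}(\Sigma J)=\mathcal Dh$. Call a matrix $A$ *firm* if $|Av|^2\le\langle v,Av\rangle$ for all $v$, or equivalently $\|2A-I\|\le1$. Under Condition 1, $J$ is firm, and in particular $\|J\|\le1$.

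The obvious imitation of James–Stein subtracts $(d-c)_+h/|h|^2$ from $X$. Its divergence contains the derivative of $d$ along $h$, which we cannot control. For the lasso, $d$ jumps, and this derivative is a measure with the unfavorable sign.

### 2.3. The Estimator

For a $p\times p$ matrix $M$, define scalars $q_j(M)$ and matrices $Q_j(M)$ by

$$\det(I-M+zM)=\sum_j q_j(M)z^j,\qquad \operatorname{adj}(I-M+zM)=\sum_j Q_j(M)z^j,$$

where adj denotes the adjugate. Put

$$T(M)=\sum_j(j-9)_+\,Q_j(M),\qquad \rho(x)=\sum_{j\ge8}q_j(\Sigma J(x)).$$

For $t\ge0$, let $\Phi_t(x)=x+t\Sigma h(x)$. The map $\Sigma^{-1}\Phi_t$ is Lipschitz and strongly monotone, so $\Phi_t$ is a bi-Lipschitz bijection of $\mathbb R^p$. Write $x_t=\Phi_t^{-1}(x)$, which is continuous in $(t,x)$.

For $\varepsilon\ge0$, set $H=|h|^2+\varepsilon$ and $m_t=\rho/\{H\det(I+t\Sigma J)\}$. Define

$$a=\frac{T(J\Sigma)\,h}{H},\qquad b(x)=\int_0^\infty(1+t)\,m_t(x_t)\,h(x_t)\,dt,\qquad k_\varepsilon=a+10\,b,\tag{2}$$

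with $k_\varepsilon(x)=0$ when $h(x)=0$. The estimator is

$$\delta_g(X)=X-k_0(X).$$

### 2.4. Risk Bounds

We begin with two lemmas. For symmetric matrices, the distribution in the first lemma is that of the size of a determinantal point process (Hough et al., 2006).

**Lemma 1.** *If $A$ is firm, then $(q_j(A))_j$ is a probability distribution with mean $\operatorname{tr}A$, and*

$$\Big\|\sum_{j\ge9}Q_j(A)\Big\|\le\sum_{j\ge8}q_j(A).$$

*Proof.* The value and derivative of the determinant at $z=1$ give $\sum q_j=1$ and $\sum jq_j=\operatorname{tr}A$.

Take a singular value decomposition $2A-I=\sum_i\sigma_iu_iv_i^T$, where $0\le\sigma_i\le1$. Replace the $\sigma_i$ by independent signs with means $\sigma_i$, obtaining a random orthogonal matrix $O$. Every minor of $I-A+zA$ is affine in each $\sigma_i$, since that variable enters through a matrix of rank one. So $q_j(A)$ and $Q_j(A)$ are the expectations of their values at $(I+O)/2$. By convexity of the norm, it suffices to treat $A=(I+O)/2$ for a fixed orthogonal $O$.

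This matrix is normal, and its eigenvalues satisfy $|\omega|^2=\operatorname{Re}\omega$. A real eigenvalue contributes the factor $1$ or $z$ to the determinant. A conjugate pair contributes

$$(1-\omega+z\omega)(1-\bar\omega+z\bar\omega)=1-|\omega|^2+|\omega|^2z^2 .$$

The determinant is therefore the generating function of a sum $N$ of independent nonnegative integer variables, and $q_j\ge0$.

Fix an eigenvalue $\omega$, and let $N'\le N$ omit its summand. On the corresponding eigenvector, the adjugate acts as $Ez^{N'}$ if $\omega$ is real, and as $(1-\bar\omega+z\bar\omega)Ez^{N'}$ otherwise. The eigenvalue of $\sum_{j\ge9}Q_j(A)$ is thus

$$P(N'\ge9)\qquad\text{or}\qquad P(N'\ge9)+\bar\omega P(N'=8).$$

Both have modulus at most $P(N\ge8)$. The matrix is normal, so its norm obeys the same bound. □

**Lemma 2.** *Let $h$ be any Lipschitz map, let $\varepsilon>0$, and let $S=\sum_j\psi_jQ_j$ for real constants $\psi_j$. Then $a=S(J\Sigma)h/H$ satisfies*

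$$H\,\mathcal Da=\operatorname{tr}\{S(\Sigma J)\,\Sigma J\}-2h^TJ\Sigma a .$$

*Proof.* Piola's identity says that the columns of $\operatorname{adj}(\nabla u)$ are divergence free for smooth $u$ (Evans, 2010, Section 8.1.4). It extends to Lipschitz $u$ by mollification, because the mollified gradients converge boundedly almost everywhere.

Apply it to $u(x)=x+(z-1)\Sigma h(x)$ and compare coefficients of $z$. For every Lipschitz field $v$ we obtain

$$\operatorname{div}\{S(\Sigma J)v\}=\operatorname{tr}\{S(\Sigma J)\nabla v\}.$$

Take $v=\Sigma h/H$, so that $\nabla v=\Sigma J/H-2\Sigma hh^TJ/H^2$. Since $S(\Sigma J)\Sigma=\Sigma S(J\Sigma)$, we have $S(\Sigma J)v=\Sigma a$, and the formula follows. □

**Theorem 1.** *Assume Condition 1. For every $\theta\in\mathbb R^p$,*

$$R(\theta,\delta_g)\le s-E_\theta\frac{(d(X)-10)_+^2}{|h(X)|^2},\tag{3}$$

*where $0/0=0$. Consequently, for every $t\ge0$,*

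$$R(\theta,\delta_g)\le R\big(\theta,(1-t)X+tg(X)\big)+20t/\kappa .\tag{4}$$

*In particular, $\delta_g$ is minimax and $R(\theta,\delta_g)\le R(\theta,g)+20/\kappa$. If $d>10$ on a set of positive measure, then $R(\theta,\delta_g)<s$ for all $\theta$.*

*Proof.* Fix $\varepsilon>0$. We show that $k_\varepsilon$ and $\mathcal Dk_\varepsilon$ are bounded and that

$$\Gamma k_\varepsilon\ge\frac{(d-10)_+^2}{|h|^2+\varepsilon}\qquad\text{almost everywhere.}\tag{5}$$

The matrices $\Sigma J$, $J\Sigma$ and $A=\Sigma^{1/2}J\Sigma^{1/2}$ are similar. Moreover $A$ is firm, because

$$|Av|^2\le|J\Sigma^{1/2}v|^2\le\langle v,Av\rangle .$$

At each point $x$, let $N$ have distribution $(q_j(A))_j$, and denote its expectation by $E_q$. Then $E_qN=d$, $P(N\ge8)=\rho$, and

$$\det(I+t\Sigma J)=E_q(1+t)^N\ge\max\{1,\rho(1+t)^8\}.\tag{6}$$

*Step 1: the local part.* Differentiating the determinant in $z$, and multiplying the adjugate by its matrix, give

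$$\operatorname{tr}(Q_jM)=(j+1)q_{j+1},\qquad Q_j+M(Q_{j-1}-Q_j)=q_jI .$$

The first identity yields $\operatorname{tr}\{T(\Sigma J)\Sigma J\}=E_qN(N-10)_+$. The second yields, after summation by parts,

$$T(J\Sigma)=E_q(N-9)_+\,I-J\Sigma^{1/2}\Big(\sum_{j\ge9}Q_j(A)\Big)\Sigma^{1/2}.$$

Put $W=(N-9)_++\mathbf 1(N\ge8)$ and $w=E_qW$. Lemma 1 gives $\|T(J\Sigma)\|\le w$. Hence $|a|\le w/\sqrt H$ and $|h^TJ\Sigma a|\le w$. By Lemma 2, $\mathcal Da$ is bounded and

$$H\,\Gamma a\ge2E_qN(N-10)_+-4w-w^2 .\tag{7}$$

*Step 2: the ray part.* Since $x-x_t=t\Sigma h(x_t)$, we have $|h(x)|\le(1+t)|h(x_t)|$. Therefore $H(x)\le(1+t)^2H(x_t)$. By (6), $m_t\le(1+t)^{-8}/H$. It follows that

$$|b(x)|\le\frac1{\sqrt{H(x)}}\int_0^\infty(1+t)^{-6}dt=\frac1{5\sqrt{H(x)}} .\tag{8}$$

Let $\varphi$ be smooth with compact support. For each $t$, substitute $x=\Phi_t(u)$, and then integrate by parts in $t$:

$$
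\begin{aligned}
\int\langle\Sigma b,\nabla\varphi\rangle\,dx
&=\int\frac{\rho(u)}{H(u)}\int_0^\infty(1+t)\frac{\partial}{\partial t}\varphi(\Phi_t(u))\,dt\,du\\
&=-\int\frac{\rho(u)}{H(u)}\Big\{\varphi(u)+\int_0^\infty\varphi(\Phi_t(u))\,dt\Big\}du .
\end{aligned}
$$

The estimate leading to (8) justifies Fubini's theorem. There is no boundary term at infinity. Indeed, if $h(u)\ne0$ the ray leaves the support of $\varphi$, while $J=0$ and $\rho=0$ almost everywhere on $\{h=0\}$.

Reversing the substitution in the last term gives

$$\mathcal Db=\frac\rho H+\mu,\qquad \mu(x)=\int_0^\infty m_t(x_t)\,dt\le\frac1{7\varepsilon}.$$

By the Cauchy–Schwarz inequality,

$$|b|^2\le\mu\int_0^\infty(1+t)^2m_t(x_t)|h(x_t)|^2dt\le\frac\mu5 .$$

Thus

$$\mathcal Db\ge\rho/H+5|b|^2 .\tag{9}$$

*Step 3: the sum.* By (8) and (9),

$$\Gamma k_\varepsilon=\Gamma a+20\,\mathcal Db-100|b|^2-20\langle a,b\rangle\ge\Gamma a+\frac{20\rho-4w}{H}.$$

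Using (7) and $w^2\le E_qW^2$,

$$H\,\Gamma k_\varepsilon\ge E_q\big[2N(N-10)_+-8W-W^2+20\cdot\mathbf 1(N\ge8)\big].$$

The bracket equals $0$ for $N\le7$ and $11$ for $N\in\{8,9\}$. For $N\ge10$ we have $W=N-8$, and the bracket equals $(N-2)(N-10)$. It is therefore always at least $(N-10)_+^2$. Jensen's inequality proves (5).

*Step 4: the risk.* As $\varepsilon\downarrow0$, $k_\varepsilon\to k_0$ pointwise, by dominated convergence in (2). Apply (1) and (5), using Fatou's lemma on the left and monotone convergence on the right. This proves (3) and the claim of strict inequality.

Finally, for $r\ge0$,

$$(d-10)_+^2/|h|^2\ge2r(d-10)-r^2|h|^2=\Gamma(rh)-20r$$

almost everywhere. Taking $r=t/\kappa$ and applying (1) to $rh$ proves (4). □

Inequality (3) has the form of the James–Stein risk formula, with $d-10$ in place of $p-2$. When $\Sigma=I$ and $g$ is a proximal map, $d$ is $p$ minus the degrees of freedom of $g$. Inequality (4) shows that $\delta_g$ also adapts to the best amount of shrinkage toward $g$.

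## 3. Algorithm

Given $X=x$, the estimator is computed as follows.

1. Evaluate $h(x)$ and $J(x)$, and put $M=J\Sigma$.
2. Write $\det(I+uM)=\sum_je_ju^j$ and $\operatorname{adj}(I+uM)=\sum_jB_ju^j$. Then $B_0=I$ and $B_j=e_jI-MB_{j-1}$. Substituting $u=z-1$ gives the $q_j$ and $Q_j$, and hence $a(x)$.
3. Solve $x_t+t\Sigma h(x_t)=x$ along $t\ge0$, and evaluate the one-dimensional integral $b(x)$.
4. Return $x-a(x)-10b(x)$.

If $\Sigma=I$ and $g$ is the proximal map of $f$, Step 3 follows the usual regularization path. In that case $g(x_t)$ is the proximal map of $(1+t)f$ evaluated at $x$.

For example, take $\Sigma=I$ and soft thresholding at $\lambda$. Let $d_t=\#\{j:|x_j|<(1+t)\lambda\}$, and let $h_t$ be $x/(1+t)$ with each coordinate clipped to $[-\lambda,\lambda]$. For almost every $x$,

$$a_j=\frac{\big(d_0-9-\mathbf 1(|x_j|<\lambda)\big)_+\,h_{0,j}}{|h_0|^2},\qquad b=\int_0^\infty\mathbf 1(d_t\ge8)\,(1+t)^{1-d_t}\frac{h_t}{|h_t|^2}\,dt .$$

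## 4. Extensions and Limits

### 4.1. Low-Variance Targets

When $\Sigma=I$, the Gaussian Poincaré inequality bounds the total variance of $g(X)$ by $E\|\nabla g(X)\|_F^2$. The corresponding quantity for $X$ is $p$. If $\|\nabla g\|_F^2$ stays below $p$ by a margin, nonexpansiveness is unnecessary and a closed formula suffices.

**Theorem 2.** *Let $\Sigma=I$, and let $h(x)=x-g(x)$ be $L$-Lipschitz, with Jacobian $J$ and $d=\operatorname{tr}J$. Put $c=4+4L$, and suppose $\|\nabla g\|_F^2\le p-2c$ almost everywhere. Then*

$$\delta(X)=X-\frac{d\,h-Jh}{|h|^2}$$

*satisfies $R(\theta,\delta)<p$ and $R(\theta,\delta)\le R(\theta,g)+2c$ for every $\theta$.*

*Proof.* We have

$$\|J\|_F^2=2d-p+\|\nabla g\|_F^2\le2d-2c .$$

Hence $\operatorname{tr}J^2\le2d$ and $d\ge c$. In particular $J\neq0$, so $d>c$ almost everywhere and $\{h=0\}$ is null.

Apply Lemma 2 with $\psi_j=j$, for which $S(J)=dI-J$. With $e=h/\sqrt H$, so that $|e|\le1$, it gives

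$$
\begin{aligned}
H\,\Gamma a&=(2-|e|^2)d^2-2\operatorname{tr}J^2-2d\,e^TJe+4e^TJ^2e-|Je|^2\\
&\ge d^2-(4+2L)d-5L^2\ \ge\ (d-c)^2 .
\end{aligned}
$$

The last step uses $(c+2L)d\ge c^2+5L^2$. Now conclude as in Step 4 of Theorem 1. □

### 4.2. Several Targets

In practice one has several targets, for instance one for each value of a tuning parameter. We combine them with weights in the spirit of George (1986) and Leung and Barron (2006). Inequality (10) below is a form of the IMS localization formula (Cycon et al., 1987).

**Theorem 3.** *Let $g_1,\dots,g_M$ be nonexpansive, with $M\ge2$. There is a minimax estimator $\delta$ such that, for every $\theta$,*

$$R(\theta,\delta)\le\min_mR(\theta,g_m)+41+11\sqrt{s\log M}.$$

*Proof.* Put $h_m=x-g_m(x)$ and $G_m=\Gamma h_m$. Apply (5) to $h_m/2$ with $\varepsilon=1/4$, and use $u_+^2/H\ge4u-4H$. This gives bounded fields $k^{(m)}$ with $\Gamma k^{(m)}\ge(G_m-41)_+$.

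Let $\gamma=\sqrt{s\log M}$, $\tau^2=\min\{1,\gamma/s\}$ and $Z\sim N(0,\Sigma)$. Write $\bar f(x)=Ef(x+\tau Z)$. By Jensen's inequality,

$$\Gamma\bar k^{(m)}\ge v_m:=(\bar G_m-41)_+ .$$

Integration by parts gives

$$\bar G_m(x)=s/\tau^2-E|Z/\tau-h_m(x+\tau Z)|^2 .$$

The square root of this last expectation is 2-Lipschitz in $x$, and it is at most $\sqrt s/\tau$ where $v_m>0$. So $v_m$ is Lipschitz with constant $\Lambda=4\sqrt s/\tau$.

Define

$$\phi_m=\frac1\Lambda\int_0^{v_m}\sqrt{\min(u,\gamma)}\,du,\qquad \pi_m=\frac{e^{\phi_m}}{\sum_le^{\phi_l}},\qquad k=\sum_m\pi_m\bar k^{(m)} .$$

Then $|\nabla\phi_m|^2\le\min(v_m,\gamma)$, and completing the square gives

$$
\begin{aligned}
\Gamma k&=\sum_m\pi_m\Big\{\Gamma\bar k^{(m)}+|\bar k^{(m)}-k|^2+2\langle\Sigma\nabla\phi_m,\bar k^{(m)}-k\rangle\Big\}\\
&\ge\sum_m\pi_m(v_m-\gamma)_+ .
\end{aligned}\tag{10}
$$

Hence $\delta=X-k(X)$ is minimax. It remains to prove the oracle bound, for which we may assume $\gamma<s$ and fix an index $m$ with $R_m:=R(\theta,g_m)\le s$.

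The entropy of $\pi$ is at most $\log M$, so $\sum_l\pi_l\phi_l\ge\phi_m-\log M$. Also $v_l-\gamma\le\Lambda\phi_l/\sqrt\gamma\le v_l$ for all $l$, and $\Lambda\log M/\sqrt\gamma=4\gamma$. Together with (10), these give

$$\Gamma k\ge v_m-6\gamma\ge\bar G_m-41-6\gamma .$$

Let $\sigma=\sqrt{1+\tau^2}$, so that $\sigma-1\le\tau^2/2$. Using $\mathcal Dh_m\le2s$ and the Lipschitz bound on $h_m$,

$$
\begin{aligned}
E_\theta\bar G_m(X)&=s-E|Z-h_m(\theta+\sigma Z)|^2-2(\sigma-1)E\,\mathcal Dh_m(\theta+\sigma Z)\\
&\ge s-\big(\sqrt{R_m}+\tau^2\sqrt s\big)^2-2\tau^2s\ \ge\ s-R_m-5\gamma .
\end{aligned}
$$

Identity (1) completes the proof. □

### 4.3. Lower Bounds

The next result shows that Theorem 1 needs both an additive constant and the Lipschitz constant one. The proof uses the information inequality method from the theory of admissibility (Stein, 1956; Brown, 1971).

**Theorem 4.** *Let $\Sigma=I$.*

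*(a) For every $p\ge2$ there is a proximal map $g$ such that every minimax $\delta$ has $\sup_\theta\{R(\theta,\delta)-R(\theta,g)\}\ge2$.*

*(b) For every $p\ge1$ and $\gamma\in(0,1)$ there is a $(1+\gamma)$-Lipschitz $g$ such that every minimax $\delta$ has $\sup_\theta\{R(\theta,\delta)-R(\theta,g)\}\ge p-\gamma$.*

*Proof.* Let $\delta$ be minimax with bias $B(\theta)$, and put $\Delta=p-R(\cdot,\delta)\ge0$. The information inequality gives

$$R\ge|B|^2+\|I+\nabla B\|_F^2\ge p+|B|^2+2\operatorname{div}B .$$

So every compactly supported Lipschitz $f$ satisfies

$$\int\Delta f^2\le\int\big(4f\langle B,\nabla f\rangle-|B|^2f^2\big)\le4\int|\nabla f|^2 .\tag{11}$$

The function $v\mapsto e^{|v|^2/2}E_{\theta+v}|\delta-\theta|^2$ is a mixture of exponentials, hence convex. On the unit ball it is at most $C=e^{1/2}(\sqrt p+1)^2$. Therefore, for $|v|\le1$,

$$\sqrt{R(\theta+v,\delta)}\le\sqrt{R(\theta,\delta)+C|v|}+|v| .$$

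Thus if $\Delta\ge c>0$ on a set, then $\Delta\ge c/2$ on its $r$-neighborhood, for some $r=r(c,p)\in(0,1)$.

(a) Let $g$ project onto the subspace $\{x_1=x_2=0\}$, where its risk is $p-2$. If the claim fails, $\Delta$ is bounded away from zero on a tube around this subspace.

Take $f=f_1(\theta_1,\theta_2)f_2(\theta_3,\dots,\theta_p)$ with $f_1=1$ on the unit disc and $\int f_2^2=1$; omit $f_2$ if $p=2$. The left side of (11) then has a fixed positive lower bound. A logarithmic cutoff makes $\int|\nabla f_1|^2$ arbitrarily small. Dilating $f_2$ afterwards makes $\int f_1^2\int|\nabla f_2|^2$ arbitrarily small. This contradicts (11).

(b) Let $\ell=2r_0(1+\gamma)/\gamma$. Let $g_0$ be continuous, zero on $[-r_0,r_0]$, linear on $[r_0,\ell-r_0]$, and such that $g_0(u+\ell)=g_0(u)+\ell$. Its slopes are $0$ and $1+\gamma$. Let $g$ apply $g_0$ to each coordinate.

On the lattice $\ell\mathbb Z^p$, the risk of $g$ is at most $p(1+\gamma)^2E(|Z_1|-r_0)_+^2$, with $Z_1$ standard normal. This is at most $\gamma$ for large $r_0$. If the claim fails, $\Delta$ is bounded away from zero on a periodic set of positive density. Dilate a fixed bump function by a factor $K$. The left side of (11) is then of order at least $K^p$ and the right side of order $K^{p-2}$, a contradiction. □

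## 5. Naïve Bayes Regularized Logistic Regression

Consider a label $y\in\{0,1\}$ and a vector $\mathbf x$ consisting of an intercept and $p-1$ binary predictors. Let $P$ be a distribution of $(\mathbf x,y)$ with positive cell probabilities. Let $\beta(P)$ maximize the expected logistic log-likelihood, and let $\eta(P)$ be the NB coefficient vector. Both are smooth in $P$.

Their values at the empirical distribution are the LR estimate $\hat\beta$ and the NB estimate $\hat\eta$. Estimators may be defined arbitrarily on events whose probability tends to zero. With $l$ the log-likelihood and $\lambda>0$ fixed, NBRLR is

$$\hat\beta_\lambda=\arg\min_\beta\Big\{-l(\beta)+\lambda\sqrt n\,\|\beta-\hat\eta\|_1\Big\}.$$

The order $\sqrt n$ is the largest allowed in the consistency theorem of Tan, Sherwood and Shenoy.

**Condition 2.** *The number of predictors is fixed and at least three. The distribution $P_0$ has positive cell probabilities, satisfies conditional independence, and gives every predictor a nonzero NB slope. The $n$ observations are independent with distribution $P_n$, where $\sqrt n(P_n-P_0)$ converges.*

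At $P_0$, let $F$ be the Fisher information of LR and $V$ the asymptotic covariance of $\hat\eta$. Put

$$\Sigma=I-F^{1/2}VF^{1/2},\qquad g(x)=\arg\min_v\Big\{\tfrac12|v-x|^2+\lambda\|F^{-1/2}v\|_1\Big\}.$$

Let $\hat F$ and $\hat\Sigma$ be these matrices at the fitted NB distribution, and let $\hat k$ be the corresponding field $k_0$ from (2). The modified estimator is

$$\tilde\beta=\hat\beta-n^{-1/2}\hat F^{-1/2}\,\hat k(X_n),\qquad X_n=\sqrt n\,\hat F^{1/2}(\hat\beta-\hat\eta).$$

For an estimator $\check\beta$, define $\mathcal R(\check\beta)=E|Y|^2$, where $Y$ is the limit in distribution of $\sqrt nF^{1/2}(\check\beta-\beta(P_n))$. By Taylor expansion, $|Y|^2$ is the limit in distribution of $2n$ times the excess logistic loss.

**Theorem 5.** *Under Condition 2, $\mathcal R(\hat\beta)=p$ and*

$$\mathcal R(\tilde\beta)\le\min\{\mathcal R(\hat\beta),\ \mathcal R(\hat\beta_\lambda)+20\}.$$

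*If $\operatorname{tr}\Sigma>10$, then $\mathcal R(\tilde\beta)<\mathcal R(\hat\beta)$. In contrast, for every such $P_0$ and every $\lambda>0$, some sequence $P_n$ has $\mathcal R(\hat\beta_\lambda)>\mathcal R(\hat\beta)$.*

*Proof.* Let $\pi(\mathbf x)=P_0(y=1\mid\mathbf x)$. The influence function of $\hat\beta$ at $P_0$ is $\xi=F^{-1}\mathbf x(y-\pi(\mathbf x))$. The influence function $\zeta$ of $\hat\eta$ lies in the tangent space of the NB model. This space consists of the centered linear combinations of the coordinates of $\mathbf x$ and $y\mathbf x$.

Since $\beta=\eta$ on the NB model, $\xi-\zeta$ is orthogonal to that space. This is the argument of Hausman (1978). Thus $\xi-\zeta$ is uncorrelated with $\zeta$ and has covariance $F^{-1}-V$. In particular, $0\preceq\Sigma\preceq I$.

Suppose $\Sigma$ were singular. Then $\ell(\mathbf x)(y-\pi(\mathbf x))$ would lie in the tangent space for some nonzero affine function $\ell$. Setting $y=0$ shows that $\ell_2=\ell\pi$ is affine. With $\ell_1=\ell-\ell_2$ and $\beta=\beta(P_0)$, this means $\ell_1e^{\beta^T\mathbf x}=\ell_2$.

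Take the mixed difference in two predictors $i,j$, at $x_i=x_j=0$. Writing $c_i$ for the slopes of $\ell_1$, we get

$$(e^{\beta_i}-1)(e^{\beta_j}-1)\ell_1(\mathbf x)+e^{\beta_i}(e^{\beta_j}-1)c_i+e^{\beta_j}(e^{\beta_i}-1)c_j=0 .$$

So $\ell_1$ does not depend on the remaining predictors. As there are at least three predictors, $\ell_1$ is constant, and the display then forces $\ell_1=0$. Hence $\ell=0$, a contradiction. Therefore $\Sigma\succ0$.

By the central limit theorem and the delta method,

$$\big(X_n,\ \sqrt nF^{1/2}(\hat\eta-\eta(P_n))\big)\Rightarrow(X,U).$$

Here $X\sim N(\theta,\Sigma)$ and $U\sim N(0,I-\Sigma)$ are independent, and $\theta=\lim\sqrt nF^{1/2}(\beta(P_n)-\eta(P_n))$. If $\sqrt nF^{1/2}(\check\beta-\hat\eta)$ converges jointly with these to $\delta(X)$, then $Y=U+\delta(X)-\theta$. Hence

$$\mathcal R(\check\beta)=p-s+R(\theta,\delta).\tag{12}$$

For $\hat\beta$ we have $\delta(X)=X$. For $\hat\beta_\lambda$, put $v=\sqrt nF^{1/2}(\beta-\hat\eta)$. Up to a constant, the objective equals

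$$\tfrac12|v-X_n|^2+\lambda\|F^{-1/2}v\|_1+o_P(1)$$

uniformly on compact sets. By convexity the minimizers converge, as in Knight and Fu (2000), so $\delta=g$.

For $\tilde\beta$, we check that $k_0$ is continuous in $(x,F,\Sigma)$ at almost every $x$. The map $h=x-g(x)$ is jointly continuous in $(x,F)$ and vanishes only at $x=0$. Outside finitely many hyperplanes, the optimality conditions defining $g$ hold strictly. The sign pattern of $F^{-1/2}g(x)$ is then locally constant, so $J$ is jointly continuous there. This handles $a$.

For almost every $x$, the point $x_t$ avoids these hyperplanes for almost every $t$, by Fubini's theorem and the bi-Lipschitz property of $\Phi_t$. Strong monotonicity makes $x_t$ continuous in $(x,F,\Sigma)$. The integrand of $b$ is at most $(1+t)^{-6}/|h(x)|$, so dominated convergence handles $b$. The continuous mapping theorem now gives $\delta=\delta_g$ for $\tilde\beta$.

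Theorem 1 with $\kappa=1$, together with (12), proves the inequality. Near $x=0$ we have $g=0$ and $d=\operatorname{tr}\Sigma$, which proves strictness.

Finally, $\xi-\zeta$ has nonsingular covariance, so every $\theta\in\mathbb R^p$ arises from some sequence $P_n$. Take $\theta=rF^{1/2}\mathbf 1$ with $r\to\infty$, where $\mathbf 1$ is the vector of ones. The map $h$ is bounded, and $h(X)=\lambda F^{-1/2}\mathbf 1$ with probability tending to one. Hence

$$\mathcal R(\hat\beta_\lambda)\to p+\lambda^2\,\mathbf 1^TF^{-1}\mathbf 1>p .\qquad\square$$

Theorem 3 transfers in the same way. Its fields $k^{(m)}$ are uniformly bounded, converge almost everywhere when $(F,\Sigma)$ converges, and enter only through Gaussian averages. Its estimator is therefore jointly continuous, and (12) applies. Consider $M$ candidates consisting of NB, for which $g=0$, and NBRLR on a fixed grid of values of $\lambda$. Under Condition 2, one estimator has $\mathcal R\le p$ and comes within $41+11\sqrt{p\log M}$ of the best candidate.

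## 6. Conclusion

In the normal model with known covariance, any nonexpansive estimate can serve as a shrinkage target. The resulting estimator is never worse than maximum likelihood, and it matches the target up to a constant that does not depend on the dimension or the parameter. For larger Lipschitz constants this is false in general, although it remains possible, with a remainder depending on that constant, under the low-variance condition of Theorem 2. This gives a precise form to the proposal of shrinking toward a data-driven estimate, and it removes the local asymptotic disadvantage that NBRLR can have relative to LR.

The constants are not optimized. For proximal maps, the best universal constant lies between 2 and 20. We do not know whether the term $\sqrt{s\log M}$ in Theorem 3 can be reduced to order $\log M$. The logistic regression result is asymptotic, with fixed dimension and local departures from conditional independence, and we make no finite-sample claim for that model.

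## References

Ball, J.M., 1977. Convexity conditions and existence theorems in nonlinear elasticity. Archive for Rational Mechanics and Analysis 63, 337–403.

Bauschke, H.H., Combettes, P.L., 2017. Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed. Springer.

Bellec, P.C., Zhang, C.-H., 2021. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. The Annals of Statistics 49, 1864–1903.

Bock, M.E., 1982. Employing vague inequality information in the estimation of normal mean vectors, in: Statistical Decision Theory and Related Topics III, vol. 1. Academic Press, pp. 169–193.

Brown, L.D., 1971. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. The Annals of Mathematical Statistics 42, 855–903.

Cycon, H.L., Froese, R.G., Kirsch, W., Simon, B., 1987. Schrödinger Operators. Springer.

Dalalyan, A.S., Salmon, J., 2012. Sharp oracle inequalities for aggregation of affine estimators. The Annals of Statistics 40, 2327–2355.

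Efron, B., 1975. The efficiency of logistic regression compared to normal discriminant analysis. Journal of the American Statistical Association 70, 892–898.

Evans, L.C., 2010. Partial Differential Equations, 2nd ed. American Mathematical Society.

George, E.I., 1986. Minimax multiple shrinkage estimation. The Annals of Statistics 14, 188–205.

Green, E.J., Strawderman, W.E., 1991. A James–Stein type estimator for combining unbiased and possibly biased estimators. Journal of the American Statistical Association 86, 1001–1006.

Hansen, B.E., 2016. Efficient shrinkage in parametric models. Journal of Econometrics 190, 115–132.

Hausman, J.A., 1978. Specification tests in econometrics. Econometrica 46, 1251–1271.

Hough, J.B., Krishnapur, M., Peres, Y., Virág, B., 2006. Determinantal processes and independence. Probability Surveys 3, 206–229.

James, W., Stein, C., 1961. Estimation with quadratic loss, in: Proceedings of the Fourth Berkeley Symposium, vol. 1, pp. 361–379.

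Kim, T.-H., White, H., 2001. James–Stein-type estimators in large samples with application to the least absolute deviations estimator. Journal of the American Statistical Association 96, 697–705.

Knight, K., Fu, W., 2000. Asymptotics for lasso-type estimators. The Annals of Statistics 28, 1356–1378.

Kuriki, S., Takemura, A., 2000. Shrinkage estimation towards a closed convex set with a smooth boundary. Journal of Multivariate Analysis 75, 79–111.

Leung, G., Barron, A.R., 2006. Information theory and mixing least-squares regressions. IEEE Transactions on Information Theory 52, 3396–3410.

Maruyama, Y., 2014. $\ell_p$-norm based James–Stein estimation with minimaxity and sparsity. arXiv:1402.0302.

Ng, A.Y., Jordan, M.I., 2002. On discriminative vs. generative classifiers: A comparison of logistic regression and naïve Bayes, in: Advances in Neural Information Processing Systems, pp. 841–848.

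Reilly, R.C., 1973. On the Hessian of a function and the curvatures of its graph. Michigan Mathematical Journal 20, 373–383.

Stein, C., 1956. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution, in: Proceedings of the Third Berkeley Symposium, vol. 1, pp. 197–206.

Stein, C.M., 1981. Estimation of the mean of a multivariate normal distribution. The Annals of Statistics 9, 1135–1151.

Tan, Y., Sherwood, B., Shenoy, P.P. A naïve Bayes regularized logistic regression model for classification. Manuscript.

Zhou, H.H., Hwang, J.T.G., 2005. Minimax estimation with thresholding and its application to wavelet analysis. The Annals of Statistics 33, 101–125.
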